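# On the Leakage of Memory-Based Random Walks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local community detection by random walks rests on one estimate: a walker started in a set of conductance φ leaves only O(φ) of its probability outside. We determine how much of this estimate survives in MRW, the memory-based random walk of Bian et al., run from a single query node. For fixed damping factor α and window length K, the estimate worsens by at most exp(O(1/(1−β))), where β is the decay factor of the memory. As β → 1, this order of the exponent is attained for K = 1 and every α ≥ 0.85, and for every K when α is close enough to 1. In the latter range the failure can be almost total. We construct unweighted graphs with a community that is an expander inside and has conductance exp(−Ω(1/(1−β))). From all but an arbitrarily small fraction of its volume, MRW leaves this community in O(log(1/φ)) steps and ends with nearly all its probability outside.**

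## I. Introduction

Local community detection looks for a well-separated set of nodes around a query node. Random walks suit this task because they cross narrow cuts slowly. If the query is drawn by degree from a set $C$ of conductance $\phi$, random walk with restart (RWR) with damping factor $\alpha$ puts expected probability at most $\alpha\phi/(1-\alpha)$ outside $C$ [3], [4]. We call this probability the *leakage*.

Bian et al. [1] proposed MRW to reduce the bias of RWR toward the query. Their walker restarts at the nodes that have recently had the highest scores, called key positions. A window of length $K$ and a decay factor $\beta$ control this memory. They prove that the scores converge, and they report better accuracy than memoryless walks. A natural next step would be to prove that the limit stays in the community, as it does for RWR.

In this paper, we show how far such a guarantee can go. Let $\Lambda$ be the worst ratio of leakage to conductance for single-query MRW, with $\alpha$ and $K$ fixed.

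1. We always have $\Lambda\le\exp(O(1/(1-\beta)))$. In fact, every score is within this factor of being dominated by an RWR score (Theorem 1).
2. For $K=1$ and $\alpha\ge0.85$, weighted graphs give $\Lambda\ge\exp(\Omega(1/(1-\beta)))$ as $\beta\to1$ (Theorem 2).
3. For every $K$ and all $\alpha$ close enough to 1, the same lower bound holds on simple unweighted graphs. Here the community is an expander and almost every query leaves it, after $O(\log(1/\phi))$ steps (Theorem 3). An ordinary walk needs $\Omega(1/\phi)$ steps.

Both examples use one mechanism. A restart position that moves along with the probability it has emitted piles this probability up. The pile can make a node the key position although that node cannot sustain a high score. When the pile has passed, the top score collapses, and a node that receives only a trickle through a narrow cut takes over. The third result repeats this across ever narrower cuts.

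Section II reviews earlier work. Section III proves the first two results, Section IV proves the third, and Section V concludes.

## II. Related Work

**Leakage of memoryless walks.** Spielman and Teng [3] bound the probability of leaving a set within $t$ steps by $O(t\phi)$. Andersen, Chung and Lang [4] give the PageRank version, and Oveis Gharan and Trevisan [5] sharpen the bound for long walks. Zhu, Lattanzi and Mirrokni [6] obtain stronger guarantees for communities that are well connected inside. These arguments concern walks whose law is linear in the starting distribution, which MRW is not.

**Limitations of diffusions.** The examples in [6] and [7] limit the quality of the cuts that diffusions find. The leakage estimate still holds in those examples. In ours, it is the estimate that fails.

**Adaptive walks.** MRW appeared in [1] and was extended in [2]. A related model for multiple networks, with a convergence analysis, is given in [8]. Cho and Lee [9] move a seed toward nodes favored by random walk scores in order to find cluster centers. We know of no earlier upper or lower bound on the leakage of MRW.

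**Borrowed ideas.** Using observations to drive a reversible system against its equilibrium is the principle of the information ratchet [10]. We also use Erlang's approximation of a delay by exponential stages, and the routing method for bounding conductance [11].

## III. The Leakage of MRW

We first fix the model, then prove the upper bound, and then match it for $K=1$. Table I lists the main symbols.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathbf P$ | transition matrix of a connected undirected graph |
| $q,\ \mathbf q$ | query node and its indicator vector |
| $\alpha,\beta\in(0,1)$ | damping factor and decay factor |
| $K,\ \eta_t=\beta^{t-1}$ | window length and memory weight |
| $\mathbf x^{(t)},\mathbf v^{(t)}$ | score vector and restart vector |
| $\mathbf e^{(t)}$ | uniform distribution on the key positions |
| $\phi(C)$ | weight of the edges leaving $C$, divided by $\mathrm{vol}(C)$ |

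### A. Definitions

The key positions, or *keys*, at step $t$ are the nodes that maximize $\mathbf x^{(t)}$. Set $\mathbf x^{(0)}=\mathbf v^{(0)}=\mathbf q$, and $\mathbf e^{(t)}=\mathbf q$ for $t\le0$. Single-query MRW is

$$\mathbf x^{(t+1)}=\alpha\mathbf P^\intercal\mathbf x^{(t)}+(1-\alpha)\mathbf v^{(t)},\tag{1}$$

$$\mathbf v^{(t)}=(1-\eta_t)\mathbf v^{(t-1)}+\frac{\eta_t}{K}\sum_{s=t-K+1}^{t}\mathbf e^{(s)}.\tag{2}$$

The limit $\mathbf x^{(\infty)}$ exists [1, Lemma 1]. With $q$ drawn from $C$ in proportion to degree, define

$$\Lambda(\alpha,\beta,K)=\sup_{G,\ \mathrm{vol}(C)\le\mathrm{vol}(V)/2}\ \frac{\mathbb E_q\,\mathbf x^{(\infty)}(V\setminus C)}{\phi(C)}.$$

An ordinary walk with this start is at a node $u$ with probability at most $\deg(u)/\mathrm{vol}(C)$. It therefore exits $C$ at any given step with probability at most $\phi(C)$. Averaging over a geometric walk length gives the RWR bound $\alpha\phi(C)/(1-\alpha)$.

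For $\alpha<1/2$, induction gives $\mathbf x^{(t)}(q)\ge1-\alpha>1/2$. The key never moves, so MRW is exactly RWR in this range.

### B. Upper Bound

Constants in this section may depend on $\alpha$ and $K$. Let $M_t$ be the top score at step $t$, let $\nu_t$ be the number of keys, and put

$$\sigma_t=\frac{(1-\alpha)\eta_t}{K\nu_tM_t}.$$

This is the relative boost that a key gives to itself. The following lemma limits the total boost.

*Lemma 1:* $\prod_{s=1}^t(1+\sigma_s)\le\exp\big(O(\min\{t,1/(1-\beta)\})\big)$.

*Proof:* Let $a_t$ be the largest entry of $\mathbf v^{(t)}$. We have

$$a_t\ge(1-\eta_t)a_{t-1},\qquad a_t\ge\frac{\eta_t}{K\nu_t},\qquad \frac1{\nu_t}\ge M_t\ge(1-\alpha)a_{t-1}.$$

Hence $a_t/a_{t-1}$ is at least $\sigma_t$ and at least $(1-\alpha)/(2K)$. Thus $1+\sigma_t\le\frac{3K}{1-\alpha}\cdot\frac{a_t}{a_{t-1}}$, and the product is at most $(3K/(1-\alpha))^t$.

For the second bound, let $E=\prod_{s\ge1}(1-\beta^s)$. Then

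$$-\ln E=\sum_{j\ge1}\frac{\beta^j}{j(1-\beta^j)}\le\frac2{1-\beta}.$$

Since $a_t\ge a_1E$, every $M_t$ is at least $\mu=(1-\alpha)^2E/(2K)$.

Let $t\ge2$ and $m=\lfloor t/2\rfloor$. Unroll (1) for $m$ steps, for both $\mathbf x^{(t)}$ and $\mathbf x^{(t+1)}$. For $0\le j<m$ we have $\mathbf v^{(t-j)}\ge(1-\beta^m)\mathbf v^{(t-j-1)}$, with an extra term $\eta_t\mathbf e^{(t)}/K$ when $j=0$. Evaluating at a key of step $t$ gives

$$M_{t+1}\ge(1-\beta^m)(M_t-\alpha^m)+\sigma_tM_t.$$

Choose $t_0=O(1/(1-\beta))$ with $\sum_{t\ge t_0}\alpha^{\lfloor t/2\rfloor}\le\mu/2$. For $t\ge t_0$,

$$M_{t+1}\ge(1-\beta^m)(1-\alpha^m/\mu)(1+\sigma_t)M_t.$$

Multiplying these inequalities gives $\prod_{t\ge t_0}(1+\sigma_t)\le2/(\mu E^2)$. The first bound covers $t<t_0$. ■

*Theorem 1:* Let $\mathbf r$ be the RWR vector of $q$ with damping factor $\sqrt\alpha$. On every graph and for every $t\ge1$, entrywise,

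$$\mathbf x^{(t)}\le\exp\big(O(\min\{t,1/(1-\beta)\})\big)\,\mathbf r .$$

Consequently $\Lambda\le\exp(O(1/(1-\beta)))$, and constant leakage takes $\Omega(\log(1/\phi))$ steps.

*Proof:* We have $\alpha\mathbf P^\intercal\mathbf r\le\sqrt\alpha\,\mathbf r$ and $\mathbf q\le\mathbf r/(1-\sqrt\alpha)$. Let $A_t$ be the least number with $\mathbf v^{(s)}\le A_t\mathbf r$ for all $s\le t$. Since $2\sqrt\alpha+1-\alpha\le2$, equation (1) gives $\mathbf x^{(s)}\le2A_{t-1}\mathbf r$ for $s\le t$.

Also $\mathbf e^{(s)}\le\mathbf x^{(s)}/(\nu_sM_s)$. Putting $\nu_sM_s=1$ for $s\le0$, we obtain from (2)

$$A_t\le A_{t-1}\Big(1+\frac{2\eta_t}K\sum_{s=t-K+1}^t\frac1{\nu_sM_s}\Big).$$

Each $s\ge1$ lies in $K$ windows, and $\eta_t\le\eta_s$ in each of them. Hence

$$A_t\le3^KA_0\prod_{s=1}^t(1+\sigma_s)^{2K/(1-\alpha)}.$$

Now apply Lemma 1, and then the leakage bound for $\mathbf r$. ■

### C. A Matching Example for K = 1

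*Theorem 2:* Fix $\alpha\in[0.85,1)$. As $\beta\to1$, weighted graphs give $\Lambda(\alpha,\beta,1)\ge\exp(\Omega(1/(1-\beta)))$.

*Proof:* Put $\kappa=(1-\alpha)/100$ and $T=\lfloor\kappa/(1-\beta)\rfloor$, so that $\eta_t\ge1-\kappa$ for $t\le T$. Take layers $V_0=\{q\},V_1,\dots,V_T$ of sizes

$$1,\,5,\,6,\,8,\,11,\,16,\,24,\,36,\,54,\,81,\quad\text{continued by } n_{j+1}=\lceil n_j^2/n_{j-1}\rceil .$$

For $j\ge1$ the ratios $n_{j+1}/n_j$ are nondecreasing and eventually at least $1.5$. They stay below $1.54$, since each rounding adds at most $1/n_j$. Add a very large clique $V_{T+1}$ and an edge $oo'$. Let $C=V\setminus\{o,o'\}$.

We first study a directed chain. From $q$ it moves to $o$ with probability $\epsilon$, and otherwise to $V_1$. From $V_j$, $1\le j\le T$, it moves to $V_{j+1}$ with probability $\zeta$, and otherwise to the clique. All moves into a layer are uniform, and the chain never leaves the clique or the edge $oo'$. Take $\zeta\in(0.999,1)$ and $\epsilon\in(0.98^T,2\cdot0.98^T)$. The clique is so large that it contains no key up to step $T$.

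We claim that, up to step $T$ and until $o$ or $o'$ is a key, the keys form one layer $j(t)$ that advances by 0 or 1 per step. We have $j(1)=1$, since $\alpha(1-\epsilon)/5>1-\alpha$. Let $j=j(t)\ge1$ and consider step $t+1$.

- **Layers behind $j$.** Each $\mathbf v^{(s)}$ has weight at most $\kappa^i$ on the layers up to $j(s)-i$. Unrolling (1) shows that layer $j-i$ has mass at most $\kappa^i$ for $i\ge1$. Its score is at most $(5\kappa)^i/n_j$, while that of layer $j$ is at least $(1-\alpha)(1-\kappa)/n_j$.
- **Layers ahead.** For $i\ge j$, the score of layer $i+1$ is $\alpha\zeta n_i/n_{i+1}$ times the previous score of layer $i$. So layer $j+1$ beats all later layers.
- **Ties.** For a given history of keys, the scores are polynomials in $\zeta$ and $\epsilon$. Setting $\zeta=0$ distinguishes layers $j$ and $j+1$. Setting $\epsilon=0$ distinguishes both from $o$ and $o'$. There are finitely many histories, so a generic choice excludes these ties.

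This proves the claim. Next, the key never pauses twice in a row. Suppose it enters layer $j$ at step $t$ and stays at step $t+1$. With $a=0.999\alpha$, the mass of layer $j+1$ at step $t+2$ is at least

$$(1-\alpha)(1-\kappa)\,a(1+a)>1.56(1-\alpha).$$

The mass of layer $j$ is at most $1-\alpha+\kappa=1.01(1-\alpha)$. Since $1.56/1.54>1.01$, the key advances.

Thus $j(t)\ge t/2$, and the top score is at most $1/n_{j(t)}=O(1.5^{-t/2})$. But $o$ or $o'$ has score at least $\epsilon\alpha^t/2$, and $0.98\cdot0.85>1.5^{-1/2}$. For large $T$ there is therefore a first step $t_0\le T$ at which the keys lie outside $C$. All scores at that step are $O(\epsilon)$.

Now make the chain undirected. Give the transitions out of $V_j$ total edge weight $\Gamma^j$. Give the clique a much larger weight, and $oo'$ a larger one still. As $\Gamma\to\infty$ the transition matrix tends to that of the chain, so the conclusion about $t_0$ persists.

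While the keys remain outside $C$, the restart weights in $C$ only decrease, and so remain $O(\epsilon)$. The columns of $\mathbf P$ indexed by $C$ have sums at most $1/\sqrt\alpha$ when the clique and $\Gamma$ are large. By (1), scores in $C$ remain $O(\epsilon)$. Meanwhile $o$ or $o'$ has score at least $(1-\alpha)(1-\kappa)/2$ after step $t_0$. So the keys never return, and $\mathbf x^{(\infty)}(V\setminus C)\ge1/2$.

Since $q$ has degree 1 and the cut has weight $\epsilon$, we get $\Lambda\ge1/(2\epsilon)$. ■

## IV. A Community That Almost Every Walker Leaves

Theorem 2 uses one bad query and exact ties within layers. We now remove both features and allow any $K$. The difficulty is reversibility. Directed flow needs edges that grow heavier downstream, whereas most walkers can leave only through cuts that grow lighter. We therefore confine the directed flow to side branches, whose only purpose is to collapse the top score.

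Put $n=(1-\alpha)^{-1/4}$, $N=n^3$ and $\Gamma=\lceil\ln n\rceil$. Let $h\ge1$ and $\beta\ge1-(1-\alpha)/(8h)$, so that $\eta_t\ge1/2$ for $t\le4hn^4$.

We use a small absolute constant $p>0$, and constants $k,\ell,L$ that Lemma 4 chooses from $p$. Asymptotics are for $n\to\infty$, uniformly in $h$, $\beta$ and time. The constants in $O(p)$ and $O(p^2)$ are absolute. Other constants may depend on $p$ and $K$.

### A. The Graph

The graph consists of *cells*, each with one *hub*. A *link of multiplicity $w$* joins two hubs by $w$ paths of length two.

Each cell has a *gain* $m$, rounded up to an integer, and a *holding time* $T$. Let $r=\lceil T/m\rceil$, and let $w$ be the total multiplicity of the cell's links. The hub is joined to $(m/2-1)w$ further nodes, called *petal nodes*, which form disjoint cliques of size $r$. Thus the hub has degree $mw/2$.

A *gadget* is a chain of cells $0,\dots,\ell$ followed by a *sink*. Cell 0 is its *entry*. Table II gives the parameters.

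TABLE II. CELL TYPES

| Cell | Gain | Holding time |
|---|---|---|
| base cell | $n^{3/2}$ | $n^5$ |
| reservoir | $n$ | $n^4/(23p)$ |
| sink | $n$ | $n^4\Gamma$ |
| gadget cell $j$ | $\max\{\omega_jn^2,n\}$ | $N/\lambda_j$ |

Here $\lambda_j=8^j$ for $j\le k$, and $\lambda_j=(\ell-k)/L\ge1$ for $j>k$. With

$$g=\frac9{20},\qquad\omega=\frac1{g(1+p/1000)},\qquad\rho=\frac p{20},\qquad\xi=\Gamma^{-1/4},$$

we set $\omega_0=1$, $\omega_1=\omega$, $\omega_j=(1-\xi)\omega$ for $2\le j\le k$, $\omega_j=0$ for $k<j<\ell$, and $\omega_\ell=\rho$. Note that $\omega g<1$.

These parts form a tree whose root is a reservoir of level $h$. Below each reservoir of level $i$ are 2000 gadgets of level $i$. Below each such gadget is one reservoir of level $i-1$, or one base cell if $i=1$. With $W=1000^i$, a gadget of level $i$ has these links:

- from cell 0: $W$ to the cell below the gadget, $10W$ to the reservoir above, and $9W$ to cell 1;
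- from cell 1: $W$ to the reservoir above;
- from cell $j\ge1$: $\Gamma^jW$ to the next cell, or to the sink if $j=\ell$.

Any two base cells are linked with multiplicity $1000/(2000^h-1)$. All of this is the community $C$.

Outside $C$ is a *terminal gadget*, which has only an entry and a sink. Its entry is linked to the root with multiplicity $1000^{h+1}$ and to its sink with multiplicity $1000^{h+1}\Gamma$. We enlarge the holding time of this sink until its volume exceeds $\mathrm{vol}(C)$. Finally, we multiply all multiplicities by a common factor, so that they exceed $n^5$ and all counts are integers.

*Lemma 2:* For large $n$, $\phi(C)=\Theta(2^{-h}n^{-5})\le2^{-h}$, and the petal nodes of base cells carry a $1-o(1)$ fraction of $\mathrm{vol}(C)$. The induced graph $G[C]$ has conductance at least some $\psi(n)>0$ independent of $h$.

*Proof:* A cell has volume $\Theta(Tw)$. Ignoring the common factor, the base cells have total volume $\Theta(2000^hn^5)$, almost all of it on petal nodes. Level $i$ has volume $O(2^{-i}2000^hn^4\Gamma^{\ell+1})$. The cut has $1000^{h+1}$ edges. This gives the first two claims.

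For the last claim, let constants depend on $n$. In $G[C]$, route a demand $\deg(u)\deg(u')/\mathrm{vol}(C)$ between every pair of nodes $u,u'$. From each end, descend to an independent uniformly random base hub below it, using its own hub if it lies in a base cell. Join these hubs by their link. Choose uniformly among parallel paths, and let a middle node first move to a random neighbor.

Only demands with an end at level at least $i$ use the links of level $i$. They total $O(2^{-i}\mathrm{vol}(C))$, and on each kind of link they spread evenly over $\Omega(2^{-i}\mathrm{vol}(C))$ edges. The links between base cells are evenly loaded and have $\Omega(\mathrm{vol}(C))$ edges. An edge from a petal node to its hub carries only that node's demand. So every edge has load $O(1)$, while any set $S$ with at most half the volume separates demand $\Omega(\mathrm{vol}(S))$. ■

### B. Reduction to Differential Equations

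From now on $q$ is a petal node of a base cell. We measure mass in units of $1-\alpha$, so the total mass is $n^4$ and each step restarts one unit.

For a cell, let $H$ be the mass of its hub and $U$ that of its petal nodes. Let $X$ be half the mass on the middle nodes of its links, and put $Y=H+U+X$. Its *flux* is $F=H/m$. Divide each flux among the cell's links in proportion to multiplicity, and let $J$ be the total that a cell receives. Let $v$ be the cell's restart weight, with middle nodes again counted half.

With primes denoting the next step, and apart from restarts,

$$H'=\alpha(U/r+X),\qquad U'=\alpha\big((1-1/r)U+H-2F\big),\qquad X'=\alpha(F+J).$$

So, with $I=H-U/r$,

$$Y'=\alpha(Y-F+J)+v,\qquad |I'|\le|I|/r+X+2F/r+v.\tag{3}$$

For a reservoir write $z=Y/n^4\in[0,1]$. For a gadget, let $z_\downarrow$ and $z_\uparrow$ refer to the reservoirs below and above it, with value 0 if there is none. Put

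$$f_0=pz_\downarrow+pz_\uparrow/100,\qquad f_1=pz_\uparrow/1000.$$

In the time scale $s=t/N$, let $u_j(s)$ be the weight of $\mathbf e^{(\lfloor Ns\rfloor)}$ on cell $j$. We call $u$ the *source*. Let $y$ solve, from zero initial values,

$$\begin{aligned}\dot y_0&=u_0+f_0-y_0,\\ \dot y_1&=8(u_1+gy_0+f_1-y_1),\\ \dot y_j&=\lambda_j(u_j+y_{j-1}-y_j)\qquad(j\ge2).\end{aligned}\tag{4}$$

*Lemma 3:* For $1\le t\le4hn^4$ the following hold.

(a) $H=Y/(r+1)$ up to errors whose absolute values sum to $O(1)$ over all cells.

(b) The total flux is $O(1)$, that of the base cells is $O(1/n)$, and a reservoir has flux $23pz+O(1/n)$.

(c) Cell $j$ of a gadget has flux $y_j(t/N)+O(1/\Gamma)$.

*Proof:* We show by induction that base cells, reservoirs and sinks together have flux at most 1, and that the cells numbered $j$ together have flux at most $4(j+1)$.

Suppose this holds so far. Every cell has $m\ge n$ and $r=\Omega(n)$, and initially $\sum|I|=O(\sqrt n)$. So $\sum X$ and $\sum|I|$ are $O(1)$ at the next step. The identity $(r+1)H=Y+rI-X$ gives (a). Hence $F=(1+O(1/n))Y/T$, up to errors that total $O(1/n)$.

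Since $\sum Y=n^4$, the total fluxes of base cells, reservoirs and sinks are $O(1/n)$, at most $23p+O(1/n)$, and $O(1/\Gamma)$. For the cells numbered $j$, singly or summed, (3) becomes

$$Y'=(1-\lambda_j/N)Y+J+v+O(1/n).\tag{5}$$

Thus $Y/T$ is a running average of the inputs. In the sum over gadgets, the input is at most $4j+2+o(1)$, since a cell $j\ge1$ sends all but an $O(1/\Gamma)$ fraction of its flux forward. This closes the induction and proves (b).

An entry sends the fractions $1/20$, $1/2$ and $g$ of its flux down, up and forward. A reservoir sends $1/23$ of its flux to the entry above it. To each gadget below, it sends $1/2300$ to cell 0 and $1/23000$ to cell 1. So (5) is a discretization of (4), with input errors $O(1/\Gamma)$ and with $v$ in place of $u$.

By (2), the window average of $\mathbf e$ exceeds $\mathbf v^{(t-1)}$ by $(\mathbf v^{(t)}-\mathbf v^{(t-1)})/\eta_t$. Since $1/\eta_t$ is monotone in $[1,2]$, summation by parts shows that $v-u$ has partial sums $O(K)$. Replacing $v$ by $u$ therefore changes each running average by $O(K/N)$. Averaging does not enlarge errors, so (c) follows by induction on $j$. ■

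Call the mass of a node divided by $n^2$ its *height*. The hub of gadget cell $j$ has height $\omega_jy_j+O(1/\Gamma)$. Other hubs have height $O(1/n)$, and each node in the cell of $q$ has mass $O(\sqrt n)$ for $t\ge1$.

Until one of them is a key, the remaining petal nodes and middle nodes have mass below 1, by symmetry within each cell and link. The top mass will always exceed 1, so we may ignore these nodes.

### C. One Jump

The next lemma concerns the limiting system, in which $\xi=0$, the inputs $f$ are constant, and cell $j$ has height $\omega_jy_j$. Consider a gadget with inputs $f_0,f_1\ge0$ and an *upper* gadget with inputs $f_0^+,f_1^+\ge0$. Assume

$$\begin{gathered}\omega\big(g(1+f_0)+f_1\big)=1+f_0,\qquad \max\{f_0,\ \omega(gf_0+f_1)\}\le p/5,\\ 2p/5\le f_0^+\le p,\qquad \omega(gf_0^++f_1^+)<f_0^+.\end{gathered}\tag{6}$$

The upper gadget may be the terminal one. Start both in the equilibrium of (4) that has the source at the lower entry.

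*Lemma 4:* There are $k,\ell,L$, depending only on $p$, with the following property. Suppose that $u$ is almost always a probability vector on the cells of greatest height, and that $u_1=1$ on an initial interval. Then the source visits cells $1,2,\dots,k,\ell$, moves to the upper entry at a finite time, and stays there. The highest cell is unique except at the moves.

*Proof:* We construct one such trajectory and then show that it is forced. Put $d_0=g\dot y_0=-ge^{-s}$, and $d_j=\dot y_j$ for $j\ge1$. Between moves,

$$\dot d_j=\lambda_j(d_{j-1}-d_j).\tag{7}$$

Moreover, $d_j$ jumps by $\lambda_j$ when the source arrives at $j$, and by $-\lambda_j$ when it leaves. By (4),

$$y_j-y_{j-1}=u_j-d_j/\lambda_j,\tag{8}$$

where $gy_0+f_1$ replaces $y_0$ if $j=1$.

*Step 1: the flux piles up.* Let $s_1=0$. For $j<k$, move the source from $j$ to $j+1$ at the first time $s_{j+1}>s_j$ with $d_{j+1}=0$. We maintain that $0<d_i\le\lambda_{j-1}$ on $(0,s_j]$ for $i>j$, and that

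$$\tfrac14\lambda_{j-1}e^{-\lambda_{j-1}(s-s_j)}\le-d_{j-1}\le2\lambda_{j-1}\qquad(s>s_j).\tag{9}$$

Both statements hold for $j=1$. While the source is at $j$, put $\theta=\lambda_j(s-s_j)$. Since $d_j$ starts at $\lambda_j$, equations (7) and (9) give

$$\max\{1-2\theta,-\tfrac14\}\le d_j/\lambda_j\le e^{-\theta}-\tfrac1{28}\big(e^{-\theta/8}-e^{-\theta}\big).\tag{10}$$

Also $e^\theta d_j$ strictly decreases, so $d_j$ changes sign exactly once. By (7), $d_{j+1}$ stays positive until strictly after this change. By (7) and (10), $d_{j+1}/\lambda_j\le c_1e^{-\theta}-c_2e^{-\theta/8}$ for absolute constants $c_1,c_2>0$. Hence, for an absolute constant $c_0$,

$$\frac1{2\lambda_j}\le s_{j+1}-s_j\le\frac{c_0}{\lambda_j}.$$

Just before the move, $d_j$ is strictly negative. Just after it, $\lambda_j\le-d_j\le2\lambda_j$. Both statements for $j+1$ now follow from (7).

By (8) and these signs, $j$ is the unique highest of cells $1,\dots,k$ on $(s_j,s_{j+1})$. The entry is lower too, since $\omega y_1>\omega(gy_0+f_1)>y_0$. The last inequality uses (6), $\omega g<1$ and the decrease of $y_0$.

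By (10), $y_j$ gains at least $1/4$ after $s_j$. Also $y_j-y_{j+1}=d_{j+1}/\lambda_{j+1}\le1/8$, and $y_{j+1}$ increases until $s_{j+1}$. Therefore $y_j(s_j)\ge(j-1)/8$. By (8), $y_k(s_j)\ge y_j(s_j)-1$.

Choose $j_0$ with $(j_0-9)/8\ge10/\rho$, and put $a=1/(6\lambda_{j_0})$. Then choose $k>j_0$ with $3e^{-\lambda_ka}\le p/20$. We obtain

$$y_k\ge10/\rho\quad\text{on }[s_{j_0},s_{j_0}+3a]\subseteq[0,s_k].\tag{11}$$

*Step 2: the pile reaches cell $\ell$.* Suppose the source stays at $k$. Then cell $k$ has height at least 1 and is the highest of cells $0,\dots,k$. These cells converge exponentially, uniformly over (6). Choose $L\ge2c_0+2$ so that, from time $L/2$ on, cells $0,\dots,k-1$ have heights below $p/4$, while $\omega y_k<3$ and $d_k<0$.

We have $y_\ell(s)=\mathbb E\,y_k(s-\Xi)$, where $\Xi$ is a sum of exponential variables with total mean $L$ and variance $L^2/(\ell-k)$. Here $y_k$ is extended to negative times by its initial value, which is below 1. Choose $\ell\ge k+L$ so that $\Pr(|\Xi-L|>a)\le1/(k+2)$.

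Since $y_k\le k+2$, cell $\ell$ has height at most $2\rho$ until time $L/2$. The upper gadget has heights at most $p$, so neither disturbs Step 1. By (11),

$$\rho y_\ell\ge5\quad\text{on }[L+s_{j_0}+a,\ L+s_{j_0}+2a].\tag{12}$$

So $\rho y_\ell$ first meets $\omega y_k$ at a time $s_*\in(L/2,L+s_{j_0}+a)$.

Equation (7) passes the sign pattern "positive, then negative" from $d_k$ to every later $d_j$, where the negative part may be empty. Since $y_\ell$ later exceeds $y_\ell(s_*)$, we get $d_\ell(s_*)>0>d_k(s_*)$. Move the source to $\ell$ at time $s_*$. This preserves the sign patterns and (12).

*Step 3: the top score collapses.* After $s_*$, the height of cell $k$ decreases and is at most $p/4+3e^{-\lambda_k(s-s_*)}$. From time $s_*+a$ on, it is at most $0.3p<f_0^+$. Until then, (12) and the sign pattern keep $y_\ell$ above $y_\ell(s_*)$.

So cell $\ell$ is the unique highest cell until its height falls to $f_0^+$. This happens, with $d_\ell<0$, because the height would otherwise tend to $\rho(1+gf_0+f_1)<p/10$. Move the source to the upper entry at that time.

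Afterwards $y_\ell$ decreases and $y_0^+$ increases. The other upper cells have heights at most $\omega(gy_0^++f_1^+)<y_0^+$. So the upper entry remains the unique highest cell.

*Step 4: uniqueness.* At each move after time 0, exactly two cells tie. The height of the new cell minus that of the old has positive derivative when the source is at the old cell. Shifting any part of the source to the new cell only increases this derivative. So every trajectory allowed by the lemma makes the same moves. ■

### D. Climbing the Tree

Let $\mathcal G_i$ and $Z_i$ be the gadget and the reservoir of level $i$ above $q$, and let $\mathcal G_{h+1}$ be the terminal gadget. Write $z_i$ for the value of $z$ at $Z_i$. Let $S_i$ consist of $Z_i$ and all cells below it, and let $S_0$ be the cell of $q$. We use two consequences of Lemma 3.

**Confinement.** As long as all keys have been in $S_i$, the probability outside $S_i$ is at most $p\sup z_i+o(1)$. For $i=0$ it is $o(1)$. This follows by summing (3) over the cells outside $S_i$.

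**Relaxation.** By (3), each $z$ changes by $O(1/n)$ per unit of time $s$. If the source in a gadget has been constant for $R$ units, its $y_j$ are therefore within $O(e^{-R/2}+1/n)$ of the equilibrium for the current inputs. Fix $R$ so that this error is below $p^2$.

The walker is *settled at level $i$* at step $t$ if three conditions hold:

- the entry hub of $\mathcal G_i$ has been the only key for the last $RN$ steps;
- all keys so far lie in $S_{i-1}\cup\mathcal G_i$;
- all keys up to step $t-(R+1)N$ lie in $S_{i-1}$.

*Lemma 5:* For large $n$, the walker is settled at level 1 at step $\lfloor(R+1)N\rfloor$.

*Proof:* During these steps the hub of $S_0$ has mass $\Theta(\sqrt n)$, and so sends flux $\Theta(1/n)$ to the entry of $\mathcal G_1$. Let $Y_0,H_0$ refer to this entry. Its gain is $n^2$, so (3) and Lemma 3(a) give

$$Y_0'\ge(1-O(1/N))Y_0+\Omega(1/n).$$

Hence $Y_0=\Omega(t/n)$ for $t\ge2$, and $Y_0$ is at least a constant fraction of all its earlier values. In particular, $H_0$ exceeds every mass in $S_0$ once $t\ge n^{11/4}$.

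Suppose that all keys so far lie in $S_0$ or at this entry hub. The other base cells then hold mass $O(N)$ and have total flux $O(n^{-3/2})$. So the cells other than base cells and this entry hold mass $O(t/N)(Y_0+n^{3/2})$. Every competing hub therefore has mass

$$O(t/N)(H_0+\sqrt n)+O(1).$$

For a small constant $c>0$, none of them becomes a key up to step $cN$.

From time $c$ on, we use Lemma 3(c). All reservoirs have $z=o(1)$. In $\mathcal G_1$ we have $y_0=1-e^{-s}+o(1)$, and $y_j\le gy_0+o(1)$ for $j\ge1$. Since $\omega g<1$, the entry hub remains the only key. ■

*Lemma 6:* For large $n$, suppose the walker is settled at level $i\le h$ at a step $t\le(4h-3)n^4$. Then it is settled at level $i+1$ within $3n^4$ more steps.

*Proof:* The reservoir $Z_i$ acts as a timer, which fills until cell 1 overtakes the entry. Let $\tau$ be the number of steps since $t$, divided by $n^4$.

Let $\bar y$ be the solution of (4) in $\mathcal G_i$ that continues from step $t$ with $u_0=1$ and the actual inputs $f$. Put $\Delta_0=\bar y_0-y_0$ and $\Delta_1=y_1-\bar y_1$. While the keys are among hubs 0 and 1 of $\mathcal G_i$, equation (4) gives

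$$\dot\Delta_0=u_1-\Delta_0,\qquad\Delta_1=8\Delta_0-(7+g)\hat\Delta_0,\tag{13}$$

where $\hat\Delta_0$ is the running average of $\Delta_0$ with rate 8.

Put $\delta=\Gamma^{-1/2}$, so that $1/\Gamma\ll\delta\ll\xi$. The *waiting period* lasts while the keys are among these two hubs, $\Delta_0<\delta$ and $\tau<2.6$. During it, $y=\bar y+O(\delta)$.

*The reservoirs.* By (3), each $z$ changes at rate $-(1+23p)z+J+o(1)$ in $\tau$. By relaxation, the entry of $\mathcal G_i$ has flux $1+O(p)$, and every other entry has flux $f_0+O(p^2)$. So $Z_i$ receives $1/2+O(p)$, and every other reservoir receives at most $1/20+O(p)$.

By confinement, we start with $z_i=O(p)$ and $z_{i+1}=O(p^2)$, and all reservoirs outside $S_i$ keep $z=O(p)$. Hence $Z_{i+1}$ receives $pz_i/2+O(p^2)$. It follows that

$$\begin{aligned}z_i&=\tfrac12(1-e^{-\tau})+O(p),\\ z&\le e^{-\tau}+\tfrac1{20}+O(p)\quad\text{for all other reservoirs},\\ z_{i+1}&\le\tfrac p4(1-e^{-\tau}-\tau e^{-\tau})+O(p^2),\end{aligned}\tag{14}$$

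where $z_{h+1}=0$.

*The end of the wait.* In the equilibrium with $u_0=1$, the height of hub 1 minus that of hub 0 is

$$D=\omega\big(g(1+f_0)+f_1\big)-(1+f_0)=\frac{\omega p}{1000}\big(z_i-g(1+f_0)\big).$$

For $\tau\le1$, (14) gives $D\le-cp$ for an absolute $c>0$, so hub 0 is the only key.

For $\tau\ge1$, the relaxation errors of $\bar y$ and of the other gadgets are $O(1/n)$. The actual difference of the two heights is then

$$D+\Delta_0+\omega\Delta_1+O(1/\Gamma).\tag{15}$$

Hubs $2,\dots,k$ stay below hub 1, because $\xi\gg\delta$. All remaining heights are $O(p)$. So no third node can end the waiting period.

While $z_i\le0.46$, it grows at rate at least $0.04-O(p)$, whereas $f_0$ changes at rate $O(p)$. So $D$ increases. By (14), $z_i$ would reach $0.46$ before $\tau=2.6$, which would make $D=\Omega(p)$. But once $D$ exceeds a large multiple of $\delta$, (15) forces $u_1=1$, and $\Delta_0$ reaches $\delta$ within time $2\delta$.

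The waiting period therefore ends with $\Delta_0=\delta$ and $D\le O(\delta)$. Also $D\ge-O(1/\Gamma)$, since (15) gives this bound when hub 1 first becomes a key.

At the end of the wait, (13) gives $\Delta_1>0$. So hub 1 leads hub 0 by at least $\delta/2$. With $u_1=1$, equation (4) makes $y_1$ increase and $y_0$ decrease for a fixed positive time. Throughout this time $y_j\le y_1+O(\delta)$ for $j\ge2$. Thus hub 1 is the only key on an interval whose length does not depend on $n$.

*The conditions of Lemma 4.* At the end of the wait $D=o(1)$, so $z_i=0.45+O(p)$ and $e^{-\tau}=0.1+O(p)$. By (14), all other reservoirs have $z\le0.16$, and $z_{i+1}\le0.17p$.

Consequently, every gadget except $\mathcal G_{i+1}$ has $\max\{f_0,\omega(gf_0+f_1)\}\le p/5$. For $\mathcal G_{i+1}$ we have $0.44p\le f_0^+\le p$, and

$$\omega(gf_0^++f_1^+)-f_0^+=\frac{\omega p}{1000}\big(z_{i+1}-gf_0^+\big)\le-\frac{\omega p^2}{50000}.$$

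So (6) holds in the limit. For any further bounded time, the upper entry has height at least $f_0^+-o(1)$. Hence all keys during that time lie in $\mathcal G_i\cup\mathcal G_{i+1}$.

*The jump.* Suppose the lemma fails along a sequence with $n\to\infty$. Measure time from the end of the wait. The functions $y_j$ of the two gadgets are uniformly bounded and Lipschitz. Along a subsequence they converge locally uniformly, the inputs converge to constants, and $u$ converges weakly.

The limit solves (4). Its source is supported on the highest cells, because a cell that is strictly lower in the limit is not a key for large $n$. By Lemma 4, the source moves to the upper entry at some finite time $s^*$.

For large $n$, the keys therefore lie in $\mathcal G_i$ until time $s^*-1/4$. The upper entry hub is the only key from $s^*+1/4$ to $s^*+R+1/2$. So the walker is settled at level $i+1$ after $2.6n^4+O(N)$ steps, a contradiction. ■

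*Theorem 3:* For every $K\ge1$ and $\varepsilon>0$ there is $\alpha_0<1$ with the following property. For each $\alpha\in[\alpha_0,1)$ there is $\psi>0$ such that, for every $h\ge1$, some connected simple unweighted graph has a set $C$ of at most half the volume that satisfies:

(a) $\phi(C)\le2^{-h}$, and $G[C]$ has conductance at least $\psi$.

(b) Let $1-(1-\alpha)/(8h)\le\beta<1$. For a set of query nodes carrying at least $1-\varepsilon$ of the volume of $C$, the only key from step $4h/(1-\alpha)$ on is one fixed node outside $C$, and $\mathbf x^{(\infty)}(C)\le\varepsilon$.

In particular, for each fixed $K$ and each fixed $\alpha$ close enough to 1, $\ln\Lambda(\alpha,\beta,K)=\Theta(1/(1-\beta))$ as $\beta\to1$.

*Proof:* Lemma 2 gives (a) and the volume of the query nodes. By Lemmas 5 and 6, the walker is settled at level $h+1$ before step $4hn^4$.

The restart weight of the terminal entry hub is then $1-2^{-\Omega(N)}$. This weight cannot decrease while the hub remains the only key. The bound $\eta_t\ge1/2$ was used in Lemma 3 only to compare $v$ with $u$, so that lemma stays valid for as long as the hub remains the only key.

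By relaxation, this hub has height at least $1-O(p)$, and all other heights are $O(p)$. So it remains the only key forever. The flux into $C$ is $O(1/\Gamma)$, and the restart weight in $C$ is $o(1)$. Summing (3) over the cells of $C$ gives $\mathbf x^{(\infty)}(C)=o(1)$.

For the last statement, take $\varepsilon=1/4$ and $h=\lfloor(1-\alpha)/(8(1-\beta))\rfloor$, and apply Theorem 1. ■

The proof of Theorem 3 holds for any rule that divides $\mathbf e^{(t)}$ among tied nodes.

## V. Conclusion

We have determined the order of the exponent in the worst-case leakage of single-query MRW, for $K=1$ with $\alpha\ge0.85$ and for every $K$ with $\alpha$ near 1. In the second range, neither low conductance nor internal expansion keeps the walker in its community. Theorem 1 shows that our example is optimal up to constants in both resources it uses: $\Theta(\log(1/\phi))$ steps, and a memory that stays active for $1/(1-\beta)=\Theta(\log(1/\phi))$ steps. The decay factor, which ensures convergence in [1], thus also controls locality.

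These are worst-case results about the score vector, and they do not contradict the experiments in [1]. The threshold $\alpha_0$ in Theorem 3 is extremely close to 1. Since memory has no effect for $\alpha<1/2$, the exact damping factor at which exponential leakage begins remains open, as does the effect of reinforcement between several walkers.

## References

[1] Y. Bian, Y. Yan, W. Cheng, W. Wang, D. Luo, and X. Zhang, "On multi-query local community detection," in *ICDM*, 2018.

[2] Y. Bian, D. Luo, Y. Yan, W. Cheng, W. Wang, and X. Zhang, "Memory-based random walk for multi-query local community detection," *Knowledge and Information Systems*, vol. 62, no. 5, pp. 2067–2101, 2020.

[3] D. A. Spielman and S.-H. Teng, "A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning," *SIAM Journal on Computing*, vol. 42, no. 1, pp. 1–26, 2013.

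[4] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors," in *FOCS*, 2006.

[5] S. Oveis Gharan and L. Trevisan, "Approximating the expansion profile and almost optimal local graph clustering," in *FOCS*, 2012.

[6] Z. A. Zhu, S. Lattanzi, and V. Mirrokni, "A local algorithm for finding well-connected clusters," in *ICML*, 2013.

[7] S. O. Chan, T. C. Kwok, and L. C. Lau, "Random walks and evolving sets: Faster convergences and limitations," in *SODA*, 2017.

[8] D. Luo, Y. Bian, Y. Yan, X. Yu, J. Huan, X. Liu, and X. Zhang, "Random walk on multiple networks," arXiv:2307.01637, 2023.

[9] M. Cho and K. M. Lee, "Mode-seeking on graphs via random walks," in *CVPR*, 2012.

[10] V. Serreli, C.-F. Lee, E. R. Kay, and D. A. Leigh, "A molecular information ratchet," *Nature*, vol. 445, pp. 523–527, 2007.

[11] A. Sinclair, "Improved bounds for mixing rates of Markov chains and multicommodity flow," *Combinatorics, Probability and Computing*, vol. 1, no. 4, pp. 351–370, 1992.
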